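# Distributionally Robust Two-Stage Lot-Sizing with Arbitrary Demand Correlation: An Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributionally robust two-stage lot-sizing models of Zhang, Shen and Song with lost sales, backlogging and no backlogging. Costs are nonnegative, and the mean demand ranges over an ellipsoid in the nonnegative orthant. Their exact method needs quadratic subproblems, which they solve efficiently only for covariance matrices with at most five nonzero diagonals. For every positive definite covariance matrix and all three models, we compute a $(1+\delta)$-optimal plan over $T$ periods deterministically in $2^{O(\delta^{-3}\log(2/\delta))}T^2\log T$ operations. We also prove that the models are strongly NP-hard and have no fully polynomial approximation scheme unless P = NP. Under the Gap Exponential Time Hypothesis, the exponent cannot be lowered to $o(\delta^{-2})$. For covariance matrices of bandwidth $b$, we solve the quadratic subproblems of all three models exactly in $O(3^bT^2)$ operations.

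*Key words:* distributionally robust optimization; lot-sizing; demand correlation; approximation scheme; computational complexity

## 1. Introduction

In the lot-sizing problem of Wagner and Whitin (1958), a planner balances setup costs against production and inventory costs over $T$ periods. If setups must be fixed before demand is known, the risk of a plan depends on how demands in different periods move together. Seasonality and common market factors correlate periods that are far apart, so estimated covariance matrices are usually dense.

Zhang et al. (2016a) formulate distributionally robust models (DRMs) of this situation with lost sales (LS), backlogging (B) and no backlogging (NB). The mean demand lies in an ellipsoid shaped by a covariance matrix $\Sigma$. Their Theorem 3 converts each DRM into a mean-risk path problem. Their Theorem 4 shows that an interval search solves this problem, provided that certain quadratic parametric subproblems can be solved.

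They solve these subproblems in $O(T^2)$ time for diagonal $\Sigma$ in all three models, for tridiagonal $\Sigma$ in LS, and for five-diagonal $\Sigma$ in NB. For B with tridiagonal $\Sigma$ they obtain $O(T^3)$, as Rostami et al. (2015) do, and suggest that $O(T^2)$ may be unattainable. They leave open what can be guaranteed when the subproblems are not solved exactly.

Other guarantees for mean-risk paths also rely on restricted correlation. For independent arc costs there is a quasi-polynomial exact algorithm (Nikolova et al. 2006) and a fully polynomial approximation scheme (Nikolova 2010). Zhang et al. (2016b) refine parametric search for two additive path attributes. Atamtürk et al. (2020) allow general covariance, but their method searches for a local optimum and solves discrete quadratic programs along the way. Buchheim and Kurtz (2018) survey the area. For the DRMs with general $\Sigma$, the best published polynomial-time guarantee we know of is the folklore factor 2, obtained by planning for the center of the ellipsoid.

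Our approach has two parts. The first divides the horizon into blocks, each of which is either decided in advance or carries a small share of the cost. We show that the number of divisions to try is independent of $T$. This is the main new step, and it uses the lot-sizing cost structure. The second part improves one block at a time against a smoothed objective. The smoothing is due to Nesterov (2005). The principle that many small independent blocks behave almost convexly goes back to the Shapley–Folkman lemma; see Aubin and Ekeland (1976), and Bonnans et al. (2023) for an algorithmic version.

The contributions are as follows.

1. For arbitrary positive definite $\Sigma$, all three DRMs have an approximation scheme with running time $2^{O(\delta^{-3}\log(2/\delta))}T^2\log T$ (Theorem 1). For fixed $\delta$, this is nearly linear in the size of $\Sigma$. The scheme extends to convex sets of nonnegative means inside an ellipsoid that contain its center. The extension needs a projection oracle, and its running time also depends on the relative width of the ellipsoid.
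2. For bandwidth $b$, the parametric subproblems of all three models are solvable exactly in $O(3^bT^2)$ operations (Theorem 2). In particular, $O(T^2)$ is attainable with backlogging.
3. The DRMs are strongly NP-hard. Under the Gap Exponential Time Hypothesis, no approximation scheme runs in time $2^{o(\delta^{-2})}$ times a polynomial (Theorem 3).

Section 2 states the models and reformulates them. Section 3 develops the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Models and Reformulations

### 2.1. The DRM and Its Set of Means

Period $t\in\{1,\dots,T\}$, where $T\ge2$, has setup cost $c_t$, unit production cost $p_t$, holding cost $h_t$ and shortage penalty $\pi_t$. All are nonnegative. Let $f(y,d)$ be the least second-stage cost for setups $y$ and demand $d$. The DRM is

$$
\mathrm{OPT}=\min_{y\in\{0,1\}^T}\Big\{c^{\mathrm T}y+\sup_{F\in\mathcal D}\mathbb E_F[f(y,D)]\Big\}.
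$$

Given $\mu>0$, a positive definite $\Sigma$ and $\epsilon>0$, put

$$
\Lambda=\{d:(d-\mu)^{\mathrm T}\Sigma^{-1}(d-\mu)\le\epsilon^2\},\qquad
\kappa=1+\max_t\frac{\epsilon\sqrt{\Sigma_{tt}}}{\mu_t}.
$$

Let $\mathcal U$ be the closed convex hull of $\{\mathbb E_F[D]:F\in\mathcal D\}$. We assume that

$$
\mu\in\mathcal U\subseteq\Lambda\cap\mathbb R^T_+. \tag{1}
$$

Zhang et al. (2016a) study the case $\mathcal U=\Lambda\subseteq\mathbb R_+^T$, which we call the *standard model*. The smallest value of $d_t$ on $\Lambda$ is $\mu_t-\epsilon\sqrt{\Sigma_{tt}}$, so $\kappa\le2$ in the standard model. Assumption (1) also allows larger ellipsoids truncated by nonnegativity, and further convex constraints on the mean.

Write $\|z\|=\sum_t\mu_t|z_t|$. The definition of $\kappa$ and the triangle inequality give

$$
0\le d_t\le\kappa\mu_t\quad(d\in\mathcal U),\qquad
\epsilon\sqrt{z^{\mathrm T}\Sigma z}\le\kappa\|z\|\quad(z\in\mathbb R^T). \tag{2}
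$$

### 2.2. Second-Stage Costs and Schedules

Let

$$
H_t=\sum_{i<t}h_i,\qquad \Pi_t=\sum_{i<t}\pi_i,\qquad a_k=p_k-H_k,\qquad \hat a_k=p_k+\Pi_k .
$$

We call a potential production period a *supplier*. The unit cost $\theta_{k,t}$ of assigning period $t$ to supplier $k$ is as follows.

| Model | $t\ge k$ | $t<k$ |
|---|---|---|
| NB | $a_k+H_t$ | $+\infty$ |
| LS | $\min\{a_k+H_t,\pi_t\}$ | $\pi_t$ |
| B | $a_k+H_t$ | $\hat a_k-\Pi_t$ |

In LS we add an always available supplier $0$, with $c_0=0$, $a_0=+\infty$ and $\theta_{0,t}=\pi_t$.

There are no capacities, so each unit of demand uses its cheapest option. If $Y$ is the set of suppliers available under $y$, then, as in Section 2.2 of Zhang et al. (2016a),

$$
f(y,d)=\sum_t d_t\min_{k\in Y}\theta_{k,t}. \tag{3}
$$

Write $(r,e]=\{r+1,\dots,e\}$. A *piece* $(r,e;k)$ assigns every period of a nonempty interval $(r,e]$ to supplier $k$, at finite unit costs. The supplier need not lie in the interval. A *schedule* $P$ of an interval $J$ is a sequence of pieces that partitions $J$. The empty interval has the empty schedule.

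Let $c(P)$ be the sum of the setup costs of the pieces, counted with repetition. Let $q(P)\in\mathbb R_+^T$ list the assigned unit costs, with zeros outside $J$. The *load* of $P$ is $\|q(P)\|$, and its *weight* is $w(P)=c(P)+\|q(P)\|$.

A schedule of $J$ is *centered* if each piece contains the period of $J$ nearest to its supplier. A piece $(r,e;k)$ is *regular* if $k\le e$. Every piece of a centered schedule of $(0,T]$ is regular, and a regular piece stays regular when initial periods are removed.

**Lemma 1.** *The following hold in all three models.*

*(a) If $a_l\le a_k$, then either $\theta_{l,t}\le\theta_{k,t}$ for all $t$, or*

$$
l>k,\qquad \theta_{l,t}\ge\theta_{k,t}\ \ (t\le k),\qquad \theta_{l,t}\le\theta_{k,t}\ \ (t\ge l). \tag{4}
$$

*(b) If $\min_{k\in Y}\theta_{k,t}$ is finite on $J$, then some centered schedule of $J$ attains these minima, uses only members of $Y$, and uses each at most once.*

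**Proof.** (a) In NB and LS, the table gives the first alternative when $l\le k$ and gives (4) when $l>k$.

In B we have $\theta_{k,t}=\max\{a_k+H_t,\hat a_k-\Pi_t\}$, so the first alternative holds whenever $\hat a_l\le\hat a_k$. This covers $l\le k$, because then $p_l\le p_k$ and $\Pi_l\le\Pi_k$. In the remaining case, $l>k$ and $\hat a_l>\hat a_k$, which gives (4).

(b) Repeatedly delete from $Y$ a supplier whose unit costs are everywhere at least those of another member. By (a), every pair of survivors $k_1<\dots<k_n$ satisfies (4). Hence $k_1$ is cheapest before period $k_1$, and $k_n$ is cheapest from period $k_n$ on.

For $k_i\le t<k_{i+1}$, one of $k_i$ and $k_{i+1}$ is cheapest. In NB and LS we can always take $k_i$. In B, the difference $\theta_{k_i,t}-\theta_{k_{i+1},t}$ is nondecreasing on this range and is nonpositive at $t=k_i$. Thus each survivor can be given an interval that contains it, except that supplier $0$ receives a possibly empty initial interval. Intersect these intervals with $J$. □

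### 2.3. Comparing Schedules

Put $R(q)=\max_{d\in\mathcal U}d^{\mathrm T}q$. For a schedule of $(0,T]$, define

$$
\Phi(P)=c(P)+R(q(P)).
$$

The function $R$ is coordinatewise nondecreasing. By (3), the setups used by $P$ therefore have DRM cost at most $\Phi(P)$. Conversely, Lemma 1(b) gives a centered schedule $P^*$ with $\Phi(P^*)=\mathrm{OPT}$. It thus suffices to minimize $\Phi$. By (1) and (2),

$$
w(P)\le\Phi(P)\le\kappa\,w(P). \tag{5}
$$

Two schedules of equal weight can have different risks, so we compare schedules period by period. For schedules $P$ and $Q$, possibly of different intervals, define the *excess*

$$
\operatorname{ex}(Q\mid P)=\big(c(Q)-c(P)\big)^++\big\|\big(q(Q)-q(P)\big)^+\big\|.
$$

It has three properties.

- **(E1)** For concatenations, $\operatorname{ex}(Q_1Q_2\mid P_1P_2)\le\operatorname{ex}(Q_1\mid P_1)+\operatorname{ex}(Q_2\mid P_2)$. The two junctions need not coincide.
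- **(E2)** If $P'$ is the restriction of $P$ to a subinterval, then $\operatorname{ex}(Q\mid P)\le\operatorname{ex}(Q\mid P')$.
- **(E3)** We have $w(Q)\le w(P)+\operatorname{ex}(Q\mid P)$. For schedules of $(0,T]$, also $\Phi(Q)\le\Phi(P)+\kappa\operatorname{ex}(Q\mid P)$.

The first holds because $c$ and $q$ add under concatenation. The second holds because restriction does not increase them. The third follows from the definitions and (2).

## 3. Optimization Methods

Section 3.1 constructs the divisions of the horizon. Section 3.2 solves the subproblem on one block, and Section 3.3 assembles the approximation scheme. Section 3.4 treats banded covariance matrices exactly.

### 3.1. Dividing the Horizon

The constructions in this subsection use only $\mu$ and the cost data. We first show that a single piece can be replaced by one from a short list.

**Lemma 2.** *Given $r$, $W>0$ and an integer $n\ge1$, one can compute in $O(n^3T^2)$ operations a list $\mathcal L(r,W,n)$ of at most $(n+2)^3$ pieces with the following property. For every regular piece $P=(r,e;k)$ of weight at most $W$, the list contains a piece $Q=(r,e';l)$ with $e'\ge e$ and $\operatorname{ex}(Q\mid P)\le3W/n$.*

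**Proof.** Put $g=W/n$ and $L(l)=\sum_{r<t<l}\mu_t\theta_{l,t}$. For each $(i,j,z)\in\{0,\dots,n+1\}^3$, choose a supplier $l$ that minimizes $a_l$ subject to

$$
c_l\le ig,\qquad L(l)\le jg.
$$

List the longest piece $(r,e';l)$ of load at most $zg$. Skip the triple if there is no such supplier or piece.

Now let $P$ be given. Regularity gives $L(k)\le W$. Take $i=\lceil c_k/g\rceil$ and $j=\lceil L(k)/g\rceil$. Supplier $k$ is eligible, so the chosen $l$ satisfies

$$
a_l\le a_k,\qquad c_l\le c_k+g,\qquad L(l)\le L(k)+g.
$$

Both suppliers have finite unit costs after period $r$, since $L(k)$ and $L(l)$ are finite. We claim that

$$
\sum_{t>r}\mu_t(\theta_{l,t}-\theta_{k,t})^+\le g. \tag{6}
$$

Under the first alternative of Lemma 1(a), the sum is zero. Under (4), a term with $t<k$ equals $\mu_t(\theta_{l,t}-\theta_{k,t})$, a term with $k\le t<l$ is at most $\mu_t\theta_{l,t}$, and all other terms vanish. The sum is then at most $L(l)-L(k)\le g$.

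By (6), the piece $(r,e;l)$ has load at most $W+g$. Let $zg$ be this load rounded up to a multiple of $g$. The listed piece ends at some $e'\ge e$, and its load on $(e,e']$ is at most $g$. The setup cost, the sum (6) and the extension each contribute at most $g$ to the excess. □

A schedule with many pieces is harder to handle, because replacing every piece would accumulate too much error. The next lemma restricts only where the schedule ends.

**Lemma 3.** *Given $r$, $W>0$ and an integer $m\ge2$, one can compute in $m^{O(m)}T^2$ operations a set $\mathcal E(r,W,m)$ of $m^{O(m)}$ endpoints with the following property. Let $P$ be a schedule of $(r,e]$ with regular pieces and weight at most $W$. Then there are $e'\in\mathcal E(r,W,m)$ with $e'\ge e$ and a schedule $Q$ of $(r,e']$ such that $\operatorname{ex}(Q\mid P)\le5W/m$.*

**Proof.** Put $\gamma=W/m$. Call supplier $k$ *cheap* if $c_k\le\gamma$, and *expensive* otherwise. Let $G_s(t)$ be the least weight of a schedule of $(s,t]$ that uses only cheap suppliers, or $+\infty$ if there is none. For fixed $s$, dynamic programming over the current period and its supplier computes all values $G_s(t)$ in $O(T^2)$ operations.

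Cutting a schedule in two repeats at most one setup. Hence

$$
G_s(t)+G_t(t')\le G_s(t')+\gamma\qquad(s\le t\le t'). \tag{7}
$$

Define the *successors* of $s$ to be

- the last $t\ge s$ with $G_s(t)\le z\gamma$, for each $z=0,\dots,m$;
- the right endpoints of the pieces in $\mathcal L(s,W,m^2)$.

There are $O(m^6)$ successors. Let $\mathcal E(r,W,m)$ consist of the points reachable from $r$ in at most $2m$ successor steps. This gives the stated size and running time.

Split $P$ into segments $P_1,\dots,P_n$. Each segment is either one piece with an expensive supplier or a maximal run of pieces with cheap suppliers. There are fewer than $m$ expensive pieces, so $n<2m$. Let $e_i$ be the end of $P_i$, with $e_0=r$, and let $n_i$ count the expensive segments among the first $i$.

We construct a point $s_i\ge e_i$, reachable in at most $i$ steps, and a schedule $Q_i$ of $(r,s_i]$ such that

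$$
\operatorname{ex}(Q_i\mid P_1\cdots P_i)\le2\gamma+3n_iW/m^2. \tag{8}
$$

Start with $s_0=r$ and the empty schedule. For the inductive step, write $s=s_{i-1}$, so that $s\ge e_{i-1}$.

*Case 1: $e_i\le s$.* Keep $s_i=s$ and $Q_i=Q_{i-1}$. Inequality (8) follows from (E2).

*Case 2: $e_i>s$ and $P_i$ is expensive.* The restriction of $P_i$ to $(s,e_i]$ is a regular piece of weight at most $W$. Append its replacement from $\mathcal L(s,W,m^2)$ to $Q_{i-1}$, and let $s_i$ be the new endpoint. By (E1) and (E2), the excess grows by at most $3W/m^2$.

*Case 3: $e_i>s$ and $P_i$ is cheap.* Restricting $P_i$ to $(s,e_i]$ shows that $G_s(e_i)\le W$. So $s$ has a successor $s_i\ge e_i$ with $G_s(s_i)\le G_s(e_i)+\gamma$. By (7), some schedule $S$ of $(e_i,s_i]$ has weight at most $2\gamma$. Discard $Q_{i-1}$ and set

$$
Q_i=P_1\cdots P_i\,S.
$$

Its excess is at most $2\gamma$. Because this step returns to the original prefix, the errors from different cheap runs do not add up.

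At $i=n$, the right side of (8) is at most $5\gamma$. □

A *frame* is a partition of $(0,T]$ into intervals, called *blocks*. Each block is either *fixed*, with one prescribed piece, or *free*. A schedule *fits* the frame if it is a concatenation of schedules of the blocks and uses the prescribed piece on every fixed block.

**Proposition 1.** *Let $V>0$, let $m\ge5$ be an integer, and put $\beta=V/m^2$. In $m^{O(m^3)}T^2$ operations one can list $m^{O(m^3)}$ frames, each with at most $2m^2$ blocks, such that the following holds. For every schedule $P$ of $(0,T]$ with regular pieces and weight at most $V$, some schedule $Q$ fits a listed frame, has load at most $2\beta$ on each free block, and satisfies*

$$
\operatorname{ex}(Q\mid P)\le10V/m.
$$

**Proof.** Build frames from left to right. When $(0,s]$ has been covered, the next block is either a fixed piece from $\mathcal L(s,V,m^3)$ or a nonempty free block ending in $\mathcal E(s,\beta,m)$. List all frames completed within $2m^2$ steps. Each step has $m^{O(m)}$ choices, which gives the bounds on size and time.

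Group the pieces of $P$ greedily from the left. A piece of weight greater than $\beta$ forms its own group. Every other group is a longest run of total weight at most $\beta$. Any two consecutive groups together weigh more than $\beta$, so there are at most $2m^2$ groups.

Process the groups in order, keeping the end $s$ of the constructed schedule at or beyond the end of the groups already processed. Skip a group that ends by period $s$. Otherwise, restrict it to the periods after $s$ and proceed as follows.

- If the group was one piece of weight greater than $\beta$, apply Lemma 2 with parameters $(s,V,m^3)$. This gives a fixed block with excess at most $3\beta/m$.
- Otherwise, apply Lemma 3 with parameters $(s,\beta,m)$. This gives a schedule of a free block with excess at most $5\beta/m$. By (E3), its weight is at most $2\beta$.

By (E1) and (E2), the total excess is at most $2m^2\cdot5\beta/m=10V/m$. □

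### 3.2. Block Subproblems

For $d\ge0$, let $\ell_d(P)=c(P)+d^{\mathrm T}q(P)$. On a free block we minimize this deterministic lot-sizing cost subject to a bound on the load. This is a restricted shortest path problem. We round each arc in proportion to its span in a topological order, an idea used by Ashvinkumar et al. (2025).

**Lemma 4.** *Given a nonempty interval $J$, $d\ge0$ and $B>0$, a procedure $\mathrm{SUB}(J,d,B)$ runs in $O(T^2\log T)$ operations and either fails or returns a schedule $P$ of $J$ with load at most $2B$. Whether it fails does not depend on $d$. If any schedule $Q$ of $J$ has load at most $B$, the procedure succeeds, and $\ell_d(P)\le\ell_d(Q)$ for every such $Q$.*

**Proof.** By Lemma 1(b), it suffices to compare with centered schedules $Q$.

Let $J=(r,r']$, and let $\bar k$ be the period of $J$ nearest to supplier $k$. Create nodes $r,\dots,r'$, and place a node $[k]$ between nodes $\bar k-1$ and $\bar k$ for each supplier. There are two kinds of arcs.

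- For $s<\bar k$, the arc $s\to[k]$ pays $c_k$ and assigns $(s,\bar k-1]$ to $k$.
- For $e\ge\bar k$, the arc $[k]\to e$ assigns $(\bar k-1,e]$ to $k$.

Omit arcs of infinite load. Paths from $r$ to $r'$ are exactly the centered schedules. Running sums give all arc costs and loads in $O(T^2)$ operations.

Number the $n=O(T)$ nodes in the order described, and form states $(i,z)$ with $0\le z\le2n$. Allow a zero-cost move from $(i,z)$ to $(i,z+1)$. For an arc $(i,j)$ of load $u$, allow the move

$$
(i,z)\to\big(j,\ z+\lceil nu/B\rceil\big)
$$

at the arc's cost, but only when $j-i$ divides $z$. Return the schedule given by a cheapest route from $(1,0)$ to $(n,2n)$, and fail if there is no route.

Every route has load at most $2B$. Conversely, consider a path of load at most $B$. Its arc $(i,j)$ needs at most $j-i-1$ waiting moves and loses less than one unit to the ceiling. The whole path therefore uses at most $n+\sum(j-i)\le2n$ units and is represented by a route. The number of moves is

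$$
O\Big(n^2+\sum_{i<j}\frac n{j-i}\Big)=O(n^2\log n).\qquad\square
$$

### 3.3. Block Search Method

For $\nu>0$, define the smoothed function

$$
R_\nu(q)=\max_{d\in\mathcal U}\Big\{d^{\mathrm T}q-\frac{\nu}{2\epsilon^2}(d-\mu)^{\mathrm T}\Sigma^{-1}(d-\mu)\Big\}.
$$

The maximizer $d(q)$ is the projection of $\mu+\epsilon^2\Sigma q/\nu$ onto $\mathcal U$ in the norm defined by $\Sigma^{-1}$. In the standard model,

$$
d(q)=\mu+\frac{\epsilon^2\Sigma q}{\max\{\nu,\ \epsilon\sqrt{q^{\mathrm T}\Sigma q}\}}. \tag{9}
$$

**Lemma 5.** *For all $q$ and $z$, we have $\mu^{\mathrm T}q\le R_\nu(q)\le R(q)\le R_\nu(q)+\nu/2$ and*

$$
0\le R_\nu(q+z)-R_\nu(q)-d(q)^{\mathrm T}z\le\frac{\kappa^2\|z\|^2}{2\nu}. \tag{10}
$$

**Proof.** The subtracted term vanishes at $\mu$ and lies in $[0,\nu/2]$ on $\mathcal U$. This proves the first chain of inequalities. The lower bound in (10) follows by using $d(q)$ in the maximum at $q+z$.

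For $d\in\mathcal U$, put $v=d-d(q)$. By first-order optimality of $d(q)$, the maximand at $(q+z,d)$ is at most

$$
R_\nu(q)+d(q)^{\mathrm T}z+v^{\mathrm T}z-\frac{\nu}{2\epsilon^2}v^{\mathrm T}\Sigma^{-1}v.
$$

The last two terms sum to at most $\epsilon^2z^{\mathrm T}\Sigma z/(2\nu)$. Now apply (2). □

**Algorithm 1 (block search).** The input includes an accuracy $\delta\in(0,1]$.

1. *Initialization.* Put $m=\lceil52\kappa/\delta\rceil$. Compute a schedule of $(0,T]$ of least weight $w_0$. If $w_0=0$, return its setups.
2. *Enumeration.* For each $V=2^iw_0$ with $0\le i\le\lceil\log_2\kappa\rceil$, put
$$
\beta=V/m^2,\qquad \nu=16\kappa V/m,\qquad \tau=2\kappa V/m^3,
$$
and let $\Psi(P)=c(P)+R_\nu(q(P))$. Run Steps 3 and 4 on every frame from Proposition 1.
3. *Starting schedule.* Form $P$ by filling each free block $J$ with $P_J=\mathrm{SUB}(J,\mu,2\beta)$. Discard the frame if a call fails or if $w(P)>2V$.
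4. *Improvement.* Compute $d=d(q(P))$ and $P'_J=\mathrm{SUB}(J,d,2\beta)$ for each free block. If $\ell_d(P'_J)<\ell_d(P_J)-2\tau$ for some $J$, replace that one block and repeat this step. Otherwise, record $P$ with score $\Psi(P)+\nu/2$.
5. *Output.* Return the setups of a recorded schedule with least score.

**Theorem 1.** *Assume (1). For LS, B and NB and every positive definite $\Sigma$, Algorithm 1 returns setups whose DRM cost is at most $(1+\delta)\mathrm{OPT}$. With $m=\lceil52\kappa/\delta\rceil$, it uses $m^{O(m^3)}T^2\log T$ arithmetic operations and $m^{O(m^3)}$ projections onto $\mathcal U$. In the standard model, the total number of operations, including square roots, is*

$$
2^{O(\delta^{-3}\log(2/\delta))}\,T^2\log T.
$$

**Proof.** If $w_0=0$, the output is optimal by (5). Assume that $w_0>0$.

*Running time.* Every free block of the current schedule has load at most $4\beta$. A replacement therefore changes $q(P)$ by at most $8\beta$ in norm. By (10), the error of the linear estimate is at most

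$$
\kappa^2(8\beta)^2/(2\nu)=\tau.
$$

Each replacement thus lowers $\Psi$ by more than $\tau$. By Lemma 5 and (5), $\Psi$ is nonnegative and starts at no more than $2\kappa V$. So each frame has at most $m^3$ replacements.

Each round uses one projection and at most $2m^2$ calls to SUB. Proposition 1 and Lemma 4 now give the first bound. In the standard model, $\kappa\le2$ and (9) takes $O(T^2)$ operations, which gives the second.

*Accuracy.* By (5), $w_0\le\mathrm{OPT}\le\kappa w_0$. Hence some tested $V$ satisfies $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. The optimal centered schedule $P^*$ has regular pieces and weight at most $V$. Take the frame and schedule $Q$ that Proposition 1 provides for $P^*$. By (E3),

$$
w(Q)\le V+10V/m\le2V,\qquad \Phi(Q)\le\mathrm{OPT}+10\kappa V/m.
$$

By Lemma 4, the starting schedule for this frame exists and has weight at most $w(Q)$. The frame is therefore not discarded.

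Let $P$ be the schedule recorded for it, and let $d=d(q(P))$. The stopping rule and Lemma 4 give $\ell_d(P_J)\le\ell_d(Q_J)+2\tau$ on every free block. On fixed blocks, $P$ and $Q$ agree. The lower bound in (10) then yields

$$
\Psi(P)-\Psi(Q)\le\ell_d(P)-\ell_d(Q)\le4m^2\tau=8\kappa V/m.
$$

Consequently, the score of $P$ satisfies

$$
\Psi(P)+\frac\nu2\le\Phi(Q)+\frac{16\kappa V}m\le\mathrm{OPT}+\frac{26\kappa V}m\le(1+\delta)\mathrm{OPT}.
$$

By Lemma 5, every recorded schedule has $\Phi$ at most its score. The output therefore meets the bound. □

Exact square roots are not essential. Rounding the root in (9) upward with relative error $m^{-2}$ keeps $d$ in $\Lambda$. It changes each block comparison by at most $8\kappa\beta/m^2=4\tau/m$, which is absorbed by doubling $m$. For rational data in the standard model, the bit complexity is therefore $2^{O(\delta^{-3}\log(2/\delta))}$ times a fixed polynomial in the input length.

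### 3.4. Parametric Subproblems with Banded Covariance

We now turn to exact optimization in the standard model. For $\lambda\ge0$, the parametric subproblem of Zhang et al. (2016a) is

$$
(P_\lambda)\qquad \min_P\ c(P)+\mu^{\mathrm T}q(P)+\lambda\epsilon^2q(P)^{\mathrm T}\Sigma q(P).
$$

In our terms, the minimum is over schedules of $(0,T]$ of the following form. In NB, each piece begins in its supplier's period. In LS, pieces with supplier $0$ are also allowed. In B, each piece contains its supplier.

We combine a sliding-window dynamic program with the lower-envelope technique familiar from deterministic lot-sizing (Wagelmans et al. 1992).

**Theorem 2.** *Suppose that $\Sigma_{st}=0$ whenever $|s-t|>b$, where $b\ge1$. For LS, B and NB, problem $(P_\lambda)$ can be solved exactly in $O(3^bT^2)$ operations.*

**Proof.** Let $j_t$ be the supplier of period $t$, and let $q_t=\theta_{j_t,t}$. Charge period $t$ the amount

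$$
c_t\mathbf 1[j_t=t]+\mu_tq_t+\lambda\epsilon^2\Big(\Sigma_{tt}q_t^2+2\sum_{s=\max\{1,t-b\}}^{t-1}\Sigma_{st}q_sq_t\Big).
$$

The state after period $t$ lists the suppliers of the last $\min\{b,t\}$ periods. Call it *closed* if $j_t\le t$; the initial empty state is also closed. Call it *pure* if it consists of $b$ copies of one supplier $l>t$. We store values only for closed and pure states.

*Number of states.* Mark each period $s$ in the window as follows: P if $j_s=s$, F if $0<j_s<s$, and Z otherwise. An F repeats the preceding supplier. A Z means supplier $0$ in LS and the next P in B. In a closed state, that next P lies inside the window.

A closed state is therefore determined by its marks and, if the first mark is F, its first supplier. A Z is never followed by an F, so there are at most $3\cdot8^{b/2}$ words of marks. Each period thus has $O(8^{b/2}T)$ closed states and at most $T$ pure states.

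*Transitions.* A pure state has one continuation, which is pure or closed. From a closed state at $t$, we may keep the supplier, start supplier $t+1$, or, in LS, use supplier $0$. Each of these moves gives a closed state.

In B, we may also start a supplier $l>t+1$. It must then serve every period through $l$, so we jump directly to period $\min\{l,t+b\}$. The resulting state is closed if $l\le t+b$ and pure otherwise. Apart from the jumps with $l>t+b$, each state has $O(b)$ transitions, and each is evaluated in $O(b^2)$ operations.

*Jumps with $l>t+b$.* Here $q_s=\hat a_l-\Pi_s$ for $t<s\le t+b$. The value reached from a closed state $\omega$ therefore has the form

$$
C_t(l)+A(\omega)+S(\omega)\hat a_l,
$$

where $C_t(l)$ collects the terms that involve only the new periods, and $A(\omega)$ includes the stored value of $\omega$. The slope $S(\omega)$ is a linear combination of the unit costs in the old window.

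Fix $t$ and a word of marks. Either the word determines the state, or $S(\omega)$ is an affine function of $a_k$, where $k$ is the first supplier. Sort the numbers $a_k$ and the numbers $\hat a_l$ once at the outset. The $O(T)$ lines $A(\omega)+S(\omega)x$ are then available in order of slope. Their lower envelope can be built and evaluated at all $\hat a_l$ in $O(T)$ operations.

Summing over periods and words gives $O(8^{b/2}b^3T^2)=O(3^bT^2)$ operations. □

The same program minimizes the variance alone if the linear terms are dropped.

**Corollary 1.** *In the standard model with bandwidth $b=O(\log T)$, all three DRMs can be solved exactly in $T^{O(\log T)}$ operations.*

**Proof.** The stored states form an acyclic graph with $n=T^{O(1)}$ nodes and arc costs affine in $\lambda$. The shortest path value in such a graph has $n^{O(\log n)}$ linear pieces (Gusfield 1980; see Gajjar and Radhakrishnan 2019). The interval search of Zhang et al. (2016a, Section 3.2) solves the DRM with a number of subproblems linear in the number of pieces. Apply Theorem 2. □

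## 4. Lower Bounds

The hardness of general quadratic shortest paths (Rostami et al. 2015) does not directly cover the special costs of lot-sizing. We give a reduction to the DRMs themselves. Turning a satisfiability gap into a gap in Euclidean norm follows the approach of Charikar et al. (2011) to discrepancy.

We use the Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017) in the following form. For some $\alpha>0$, no $2^{o(M)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\alpha M$ clauses.

**Theorem 3.** *The following hold for each of LS, B and NB in the standard model, even when $p_t=0$ and $h_t=\pi_t=1$ for all $t$.*

*(a) The DRM is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.*

*(b) Under Gap-ETH, no $(1+\delta)$-approximation scheme runs in time $2^{o(\delta^{-2})}$ times a polynomial in the input length.*

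**Proof.** Take a formula with $M$ clauses, in which no clause repeats a variable. Give each clause two new binary variables $z,z'$ and the equation

$$
(\text{number of true literals})+z+z'=3.
$$

The equation can be met exactly when the clause is satisfied. With an extra variable $x_0=1$, the system becomes $Ax=0$, where $x=(x_0,\dots,x_n)$ and $n\le5M$. Each row has at most five entries $\pm1$ outside column $0$, and an entry of absolute value at most $3$ in column $0$.

Let $T=2(n+1)$, and associate $x_i$ with period $2i+2$. Let $\Gamma$ equal $A^{\mathrm T}A$ on the even periods and zero elsewhere. Put

$$
\Sigma=\Gamma+\frac1{4T}I,\qquad \epsilon=1,\qquad \mu_t=1+\Gamma_{tt}.
$$

Then $\Sigma$ is positive definite and $\sqrt{\Sigma_{tt}}\le\mu_t$, so this is a standard model. Also

$$
C:=\sum_{t\text{ even}}\mu_t\le(5M+1)+14M\le20M.
$$

Set $c_t=0$ for odd $t$, $c_2=21M$, and $c_t=\mu_t$ for the other even periods.

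Adding a free setup never raises the cost, so assume that all odd periods are set up. In each of the three models, the unit cost is then $0$ in odd periods and $1-y_t$ in even periods. A plan with $y_2=1$ costs at least $21M\ge C+\sqrt M$. Every other plan defines a vector $x$ by $x_i=1-y_{2i+2}$, with $x_0=1$, and costs

$$
C+\sqrt{\|Ax\|_2^2+\|x\|_2^2/(4T)}.
$$

If the formula is satisfiable, then $\mathrm{OPT}\le C+1/2$. If every assignment violates at least $v$ clauses, then $Ax$ always has at least $v$ nonzero integer entries, so $\mathrm{OPT}\ge C+\sqrt v$.

For (a), take $v=1$. All numerators and denominators in the instance are polynomially bounded, and any accuracy $\delta<1/(41M)$ separates the two cases.

For (b), take $v=\alpha M$ and $\delta=\sqrt{\alpha/M}/50$. For large $M$,

$$
(1+\delta)(C+1/2)\le C+1/2+21M\delta<C+\sqrt{\alpha M}.
$$

Since $\delta^{-2}=O(M)$, the assumed scheme would separate the two cases in time $2^{o(M)}$. □

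## 5. Conclusion

The three distributionally robust lot-sizing models admit an efficient approximation scheme under arbitrary demand correlation, while a fully polynomial scheme would imply P = NP. For banded correlation, the exact parametric method extends to every fixed bandwidth with $O(T^2)$ work per subproblem, including the model with backlogging.

These results are theoretical. The number of frames is very large even for moderate accuracy, and we report no experiments. The best exponent also remains open: our upper bound is $O(\delta^{-3}\log(2/\delta))$, while Gap-ETH excludes only $o(\delta^{-2})$.

## References

Ashvinkumar, V., A. Bernstein, A. Karczmarz. 2025. Faster approximation algorithms for restricted shortest paths in directed graphs. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Atamtürk, A., C. Deck, H. Jeon. 2020. Successive quadratic upper-bounding for discrete mean-risk minimization and network interdiction. *INFORMS J. Comput.* **32**(2). arXiv:1708.02371.

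Aubin, J.-P., I. Ekeland. 1976. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1**(3): 225–245.

Bonnans, J. F., K. Liu, N. Oudjane, L. Pfeiffer, C. Wan. 2023. Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution. *SIAM J. Optim.* **33**(4).

Buchheim, C., J. Kurtz. 2018. Robust combinatorial optimization under convex and discrete cost uncertainty. *EURO J. Comput. Optim.* **6**(3): 211–238.

Charikar, M., A. Newman, A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

Gajjar, K., J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. *Proc. IEEE Symposium on Foundations of Computer Science*. arXiv:1811.05115.

Gusfield, D. 1980. Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley.

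Manurangsi, P., P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.* **103**(1): 127–152.

Nikolova, E. 2010. Approximation algorithms for reliable stochastic combinatorial optimization. *Proc. APPROX/RANDOM*, 338–351.

Nikolova, E., J. A. Kelner, M. Brand, M. Mitzenmacher. 2006. Stochastic shortest paths via quasi-convex maximization. *Proc. European Symposium on Algorithms*, 552–563.

Rostami, B., F. Malucelli, D. Frey, C. Buchheim. 2015. On the quadratic shortest path problem. *Proc. International Symposium on Experimental Algorithms*, 379–390.

Wagelmans, A., S. van Hoesel, A. Kolen. 1992. Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Oper. Res.* **40**(S1): S145–S156.

Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5**(1): 89–96.

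Zhang, Y., Z.-J. M. Shen, S. Song. 2016a. Distributionally robust optimization of two-stage lot-sizing problems. *Prod. Oper. Manag.* **25**(12): 2116–2131.

Zhang, Y., Z.-J. M. Shen, S. Song. 2016b. Parametric search for the bi-attribute concave shortest path problem. *Transp. Res. Part B* **94**: 150–168.
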